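# A Direct Proof of the Normal Cone Formulas for a Stratified Finite Union of Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Adam, Červinka and Pištěk expressed the Fréchet and limiting normal cones to a finite union of convex polyhedra in $\mathbb{R}^n$ through an arbitrary normally admissible stratification. We prove their theorem in full, directly from the definitions of these cones. The argument identifies the Fréchet normal cone along a stratum with the polar of a single difference of sets. It needs no faces, tangent cones or calculus rules. We also show that it applies to more general decompositions, and use this to shorten the treatment of discretized time dependent problems with polyhedral data.

**Keywords** Union of polyhedral sets · Fréchet normal cone · Limiting normal cone · Normally admissible stratification · Star of a stratum

**Mathematics Subject Classifications (2020)** 49J52 · 49J53 · 52A30 · 90C31

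## 1 Introduction

Complementarity, vanishing and other disjunctive constraints are modeled by finite unions of convex polyhedra. Optimality and stability conditions for such models are written in terms of normal cones, see [4, 7], so one would like to know these cones exactly.

Several exact formulas are available. Dontchev and Rockafellar [2] treated the graph of the normal cone mapping of a polyhedron by means of critical cones. Henrion and Outrata [5] handled arbitrary finite unions of polyhedra using Motzkin's theorem of the alternative. Adam, Červinka and Pištěk [1] then introduced normally admissible stratifications. Their main result [1, Theorem 2] states that the Fréchet normal cone is constant on each stratum, computes its value, and describes the graphs of both normal cone mappings. Its proof takes the constancy from two results on faces, [8, Theorem 18.2] and [3, Chapter 1, Lemma 4.11], and passes to the union through tangent cones.

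In this paper we give a simpler proof of that theorem. We do not treat the polyhedra around a stratum one at a time, but work with their union, the star of the stratum. Let $x,y$ lie in the stratum and $a$ in its star. From $x$ one can move in each of the directions $a-x$ and $x-y$ without leaving the set. A Fréchet normal at $x$ therefore has a nonpositive product with their sum $a-y$. This condition is also sufficient, and it no longer involves $x$.

Section 2 contains the complete proof, which relies on no cited result. In Section 3 we compare it with earlier arguments, indicate which ingredients are classical, and record which hypotheses it really uses. Section 4 applies the last observation to time dependent problems.

We use the notation of [1]. A polyhedral set is a finite intersection of closed halfspaces. A set is relatively open if it is open in its affine hull, and $\operatorname{cl}$ denotes closure. For $A,B\subset\mathbb{R}^n$ we put
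$$A-B:=\{a-b\mid a\in A,\ b\in B\},\qquad A^*:=\{v\mid \langle v,a\rangle\le 0\ \text{for all } a\in A\}.$$
The polar $A^*$ is closed, being an intersection of closed sets.

The *Fréchet normal cone* $\hat{\mathrm N}_\Omega(x)$ to $\Omega\subset\mathbb{R}^n$ at $x\in\Omega$ consists of all $v$ such that, for every $\varepsilon>0$,
$$\langle v,z-x\rangle\le\varepsilon\|z-x\|\qquad\text{for all } z\in\Omega \text{ sufficiently close to } x. \tag{1}$$
It depends only on the part of $\Omega$ near $x$. The *limiting normal cone* $\mathrm N_\Omega(x)$ consists of all limits of vectors $v_k\in\hat{\mathrm N}_\Omega(x_k)$ with $x_k\in\Omega$ and $x_k\to x$. Both cones are empty for $x\notin\Omega$. Thus, for closed $\Omega$, the graph $\operatorname{gph}\mathrm N_\Omega$ is by definition the closure of $\operatorname{gph}\hat{\mathrm N}_\Omega$.

## 2 Main result

Throughout this section, $\Gamma\subset\mathbb{R}^n$ is a finite union of polyhedral sets. In particular, it is closed. We first recall [1, Definition 2].

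**Definition 1** A *normally admissible stratification* of $\Gamma$ is a partition of $\Gamma$ into nonempty, relatively open, convex sets $\Gamma_1,\dots,\Gamma_S$ with polyhedral closures such that, for all $i$ and $s$,
$$\Gamma_s\cap\operatorname{cl}\Gamma_i\ne\emptyset\implies\Gamma_s\subset\operatorname{cl}\Gamma_i. \tag{2}$$

With each stratum $\Gamma_s$ we associate the two index sets of [1],
$$I(s):=\{i\mid \Gamma_s\cap\operatorname{cl}\Gamma_i\neq\emptyset\},\qquad
\tilde I(s):=\{i\in I(s)\mid \nexists j\in I(s):\ \operatorname{cl}\Gamma_i\subsetneq\operatorname{cl}\Gamma_j\},$$
and its *star*
$$A_s:=\bigcup_{i\in I(s)}\operatorname{cl}\Gamma_i=\bigcup_{i\in \tilde I(s)}\operatorname{cl}\Gamma_i. \tag{3}$$
The two unions agree because each member of a finite family of sets lies in a maximal one.

The following lemma is our only tool. The set $A$ in it need not be convex.

**Lemma 1** *Let $M\subset A\subset\mathbb{R}^n$, where $M$ is relatively open and $A$ is a union of convex sets each of which contains $M$. Then*
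$$\hat{\mathrm N}_A(x)=(A-M)^*\qquad\text{for all } x\in M.$$

*Proof* If $v\in(A-M)^*$, then $\langle v,a-x\rangle\le0$ for all $a\in A$, and so $v\in\hat{\mathrm N}_A(x)$.

Conversely, let $v\in\hat{\mathrm N}_A(x)$, $a\in A$ and $y\in M$. For all small $t>0$, the points
$$x+t(a-x)\qquad\text{and}\qquad x+t(x-y)$$
belong to $A$. The first does because $x$ and $a$ lie in a common convex subset of $A$. The second does because it lies in the affine hull of $M$, in which $M$ is open. Inserting these points into (1), dividing by $t$ and letting $\varepsilon\downarrow0$, we get $\langle v,a-x\rangle\le0$ and $\langle v,x-y\rangle\le0$. Their sum is $\langle v,a-y\rangle\le0$. □

Neither hypothesis of the lemma can be omitted.

*Example 1* For $A=M=[0,1]$, only relative openness fails, and $(A-M)^*=\{0\}$ differs from $\hat{\mathrm N}_A(0)=(-\infty,0]$. Next, take the set $A=(\mathbb{R}\times\{0\})\cup(\{0\}\times[0,\infty))$ of [1, Example 1] and $M=\mathbb{R}\times\{0\}$. Now only the hypothesis on $A$ fails, and $(A-M)^*=\{0\}\times(-\infty,0]$ differs from $\hat{\mathrm N}_A((1,0))=\{0\}\times\mathbb{R}$.

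We can now prove [1, Theorem 2], together with an explicit expression for the Fréchet normal cone.

**Theorem 1** *Let $\{\Gamma_s\mid s=1,\dots,S\}$ be a normally admissible stratification of a finite union of polyhedral sets $\Gamma$. For every $s$ and every $i\in I(s)$, the cones $\hat{\mathrm N}_\Gamma(x)$ and $\hat{\mathrm N}_{\operatorname{cl}\Gamma_i}(x)$ do not depend on $x\in\Gamma_s$. Denoting their values by $\hat{\mathrm N}_\Gamma(\Gamma_s)$ and $\hat{\mathrm N}_{\operatorname{cl}\Gamma_i}(\Gamma_s)$, we have*
$$\hat{\mathrm N}_\Gamma(\Gamma_s)=(A_s-\Gamma_s)^*=\bigcap_{i\in I(s)}\hat{\mathrm N}_{\operatorname{cl}\Gamma_i}(\Gamma_s)=\bigcap_{i\in\tilde I(s)}\hat{\mathrm N}_{\operatorname{cl}\Gamma_i}(\Gamma_s), \tag{4}$$
$$\operatorname{gph}\hat{\mathrm N}_\Gamma=\bigcup_{s=1}^S\Big(\Gamma_s\times\hat{\mathrm N}_\Gamma(\Gamma_s)\Big), \tag{5}$$
$$\operatorname{gph}\mathrm N_\Gamma=\bigcup_{s=1}^S\Big(\operatorname{cl}\Gamma_s\times\hat{\mathrm N}_\Gamma(\Gamma_s)\Big). \tag{6}$$

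*Proof* Let $x\in\Gamma_s$. Being closed, $\Gamma$ is the union of the finitely many closed sets $\operatorname{cl}\Gamma_i$. Those with $i\notin I(s)$ miss $x$, so $\Gamma$ coincides with $A_s$ near $x$. Those with $i\in I(s)$ are convex and contain $\Gamma_s$ by (2). Hence Lemma 1 with $M=\Gamma_s$ applies both to $A_s$ and to each of them, which gives
$$\hat{\mathrm N}_\Gamma(x)=\hat{\mathrm N}_{A_s}(x)=(A_s-\Gamma_s)^*=\bigcap_{i\in I(s)}(\operatorname{cl}\Gamma_i-\Gamma_s)^*=\bigcap_{i\in I(s)}\hat{\mathrm N}_{\operatorname{cl}\Gamma_i}(x).$$
The last equality holds term by term, and none of the polars involves $x$. By (3), the same chain is valid with $\tilde I(s)$ in place of $I(s)$. This proves the constancy and (4), and (5) follows because the strata cover $\Gamma$.

Closure commutes with finite unions and Cartesian products, and polars are closed. Taking closures in (5) therefore yields (6). □

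The formula for the limiting normal cone at a single point, see [1, Corollary 1], can be read off from (6).

**Corollary 1** *In the setting of Theorem 1, every $\bar x\in\Gamma_{\bar s}$ satisfies*
$$\mathrm N_\Gamma(\bar x)=\bigcup_{s\in I(\bar s)}\hat{\mathrm N}_\Gamma(\Gamma_s),$$
*where $\hat{\mathrm N}_\Gamma(\Gamma_s)$ is given by any of the expressions in (4).*

*Proof* By (2), we have $\bar x\in\operatorname{cl}\Gamma_s$ if and only if $s\in I(\bar s)$. Now apply (6). □

Although tangent cones were not needed, their constancy, stated in [1, Theorem 1], comes from the same two directions.

*Remark 1* The tangent cone $\mathrm T_A(x)$ is the closed cone of all limits of $(a_k-x)/t_k$ with $a_k\in A$ and $t_k\downarrow0$. In the setting of Lemma 1,
$$\mathrm T_A(x)=\operatorname{cl}\bigcup_{\lambda>0}\lambda(A-M)\qquad\text{for all } x\in M.$$
The inclusion "$\subset$" follows from $A-x\subset A-M$. For the converse, let $a\in A$ and $y\in M$. For small $t>0$, the point $z_t:=x+\frac{t}{1-t}(x-y)$ lies in $M$, and so
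$$x+t(a-y)=(1-t)z_t+ta\in A.$$
Hence $a-y\in\mathrm T_A(x)$. In particular, $\mathrm T_{\operatorname{cl}\Gamma_i}(x)$ does not depend on $x\in\Gamma_s$ when $i\in I(s)$.

## 3 Relation to known results

We first compare Section 2 with the proof in [1], which is the only earlier proof of the theorem known to us. We then return to the description of $\Gamma$ by its original polyhedra, as in [5].

### 3.1 The proof by faces and tangent cones

In [1], the constancy and the intersection formula are obtained in three steps.

1. The stratum $\Gamma_s$ lies in the relative interior of one face of $\operatorname{cl}\Gamma_i$, by the facial decomposition of a convex set [8, Theorem 18.2].
2. The tangent and normal cones are constant on the relative interior of a face, by [3, Chapter 1, Lemma 4.11].
3. The tangent cone to a finite union of closed sets is the union of the tangent cones to the active members. Polarization turns this into an intersection formula for Fréchet normals.

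Weis [9, Theorem 6.8] has extended the facial decomposition to arbitrary real vector spaces by arguments with line segments. The third step is standard, and it is carried out in the same way in [7, Lemma 2.2].

Lemma 1 replaces all three steps. No face has to be located, because the lemma accepts any relatively open subset. No calculus rule for unions is needed, because the lemma applies to the nonconvex star itself. The intersection in (4) then only says that an inequality holds on a union exactly when it holds on each member. The passage to maximal members and the final closure argument are essentially those of [1].

The ingredients of Lemma 1 are classical. Prolonging a segment beyond a relative interior point is the device of [8, Theorem 6.4]. For convex $A$, the lemma amounts to the familiar fact that a linear function maximized at a point of a relatively open set is constant on that set, cf. [8, Theorem 32.1]. Stars, and the cones generated by differences of incident cells, are standard for polyhedral complexes, see [6, Section 2.3]. For faces of a single polyhedron, the polar of such a difference also appears in the proof of [1, Lemma 3], where it is deduced from the constancy of the cones. Our contribution is to prove this identity first, for the whole star and from (1) alone, and to derive the theorem from it.

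### 3.2 Relation to the original polyhedral sets

The proof of Theorem 1 does not require the convex pieces to be the closures of the strata. It gives the following statement, in which the relatively open sets need be neither convex nor disjoint.

**Proposition 1** *Let $\Gamma=\bigcup_{r=1}^R C_r=\bigcup_{s=1}^S M_s\subset\mathbb{R}^n$, where the $C_r$ are closed and convex and the $M_s$ are nonempty and relatively open. Assume that $M_s\subset C_r$ whenever $M_s\cap C_r\neq\emptyset$, and put*
$$K_s:=\bigcap_{\{r\,\mid\, M_s\subset C_r\}}(C_r-M_s)^*.$$
*Then $\hat{\mathrm N}_\Gamma(x)=K_s$ for all $x\in M_s$, and*
$$\operatorname{gph}\hat{\mathrm N}_\Gamma=\bigcup_{s=1}^S(M_s\times K_s),\qquad \operatorname{gph}\mathrm N_\Gamma=\bigcup_{s=1}^S(\operatorname{cl}M_s\times K_s).$$

*Proof* Let $x\in M_s$. The sets $C_r$ not containing $M_s$ are closed and miss $x$. Hence $\Gamma$ coincides near $x$ with the union of the remaining ones, and Lemma 1 gives $\hat{\mathrm N}_\Gamma(x)=K_s$. This proves the first graph formula. Since $\Gamma$ and the $K_s$ are closed, the second follows by taking closures. □

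For example, let the $C_r$ be the polyhedra defining $\Gamma$. Partition $\mathbb{R}^n$ according to the signs (negative, zero or positive) of all affine functions in their descriptions, and let the $M_s$ be the cells that meet $\Gamma$. Each cell is relatively open, and membership in $C_r$ depends only on the signs, so Proposition 1 applies. These cells form the stratification of [1, Lemma 1], whose connection with the formula of Henrion and Outrata is explained in [1, Section 3.2].

## 4 Application to time dependent problems

Section 4 of [1] studies sets of discrete trajectories
$$\Gamma:=\{(x_1,\dots,x_N)\in(\mathbb{R}^d)^N\mid (x_{k-1},x_k)\in G^k,\ k=1,\dots,N\}, \tag{7}$$
where $x_0\in\mathbb{R}^d$ is fixed and each $G^k\subset\mathbb{R}^{2d}$ is a finite union of polyhedral sets. Let $\{G^k_j\}_j$ be a normally admissible stratification of $G^k$, with index sets $I^k(\cdot)$. For a multi-index $i=(i_1,\dots,i_N)$, define
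$$M_i:=\{x\mid (x_{k-1},x_k)\in G^k_{i_k}\text{ for all }k\},\qquad C_i:=\{x\mid (x_{k-1},x_k)\in \operatorname{cl}G^k_{i_k}\text{ for all }k\}.$$
In order to apply the main theorem, [1, Lemmas 4–6] compute the closures of the nonempty sets $M_i$ and verify that these sets form a normally admissible stratification. Proposition 1 can be applied without these lemmas.

**Corollary 2** *For the set (7) and the stratifications above,*
$$\operatorname{gph}\mathrm N_\Gamma=\bigcup_{\{s\,\mid\, M_s\ne\emptyset\}}\Big(\operatorname{cl}M_s\times\bigcap_{i\in I^1(s_1)\times\dots\times I^N(s_N)}(C_i-M_s)^*\Big).$$
*The same formula with $M_s$ in place of $\operatorname{cl}M_s$ describes $\operatorname{gph}\hat{\mathrm N}_\Gamma$.*

*Proof* The sets $C_i$ are closed and convex. Since each $G^k$ is closed, both families $\{M_i\}$ and $\{C_i\}$ have union $\Gamma$. A nonempty set is relatively open exactly when it is the intersection of an open set with an affine subspace. This form is preserved by affine preimages and finite intersections, so every nonempty $M_s$ is relatively open.

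If $M_s$ meets $C_i$, then $i_k\in I^k(s_k)$ for all $k$. By (2), the latter condition implies $M_s\subset C_i$. For nonempty $M_s$ these three conditions are therefore equivalent, and Proposition 1 gives the claim. □

The further description of the individual cones by multipliers is a separate result [1, Theorem 3], which we do not reprove.

## 5 Conclusion

We have derived the normal cone formulas of [1], for every normally admissible stratification of a finite union of polyhedral sets, from the identity $\hat{\mathrm N}_\Gamma(\Gamma_s)=(A_s-\Gamma_s)^*$. The identity is obtained by testing the definition of a Fréchet normal along two directions and adding the results. The argument needs only two finite covers, one by closed convex subsets and one by relatively open subsets, such that each relatively open piece lies in every convex piece that it meets.
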